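# Balanced nearest neighbor regression in metric spaces: strong universal consistency and the optimal error exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We limit the reach of each observation in the $k$-nearest neighbor estimate so that the neighbor relation within the sample becomes symmetric. If $k\to\infty$, $k/n\to0$ and $|Y|\le M$, then in every separable metric space the $L_1$ error of the resulting estimate exceeds $\varepsilon$ with probability at most $\exp(-n\varepsilon^2/(2M^2))$ for all large $n$. When $X$ has no atoms and the conditional supports of $Y$ contain $\pm M$, we find the exact exponent and show that no universally consistent estimate has a better one. With truncated responses, the estimate is strongly consistent whenever $\mathbf E|Y|<\infty$.

*AMS subject classifications.* Primary 62G08; secondary 60F10, 62H30.

*Key words and phrases.* Nearest neighbor estimate, metric space, strong consistency, large deviations, stable matching.

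## 1. Introduction

Consider i.i.d. pairs $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$, where $Y$ is real and $X$ has law $\mu$ on a separable metric space $(\mathcal X,\rho)$. The $k$-nearest neighbor estimate of $m(x)=\mathbf E(Y\mid X=x)$ averages the responses at the $k$ data points closest to $x$. Write $J_n$ for the $L_1(\mu)$ error of an estimate. In Euclidean space, Stone (1977) proved that $\mathbf EJ_n\to0$ for all integrable $Y$ if

$$k\to\infty,\qquad k/n\to0.\tag{1}$$

Devroye, Györfi, Krzyżak and Lugosi (1994) showed that (1) and $|Y|\le M$ imply, for all large $n$,

$$\mathbf P\{J_n>\varepsilon\}\le\exp\big[-n\varepsilon^2/(8M^2\gamma_d^2)\big].\tag{2}$$

They also obtained almost sure convergence for integrable $Y$ when, in addition, $k/\log n\to\infty$.

The cone covering number $\gamma_d$ grows exponentially with the dimension. It enters because one observation can be a neighbor of far more than $k$ others. As those authors point out, their argument depends on an approximate symmetry of the neighbor relation. For the mean of $Y$ alone, Hoeffding's (1963) exponent is $\varepsilon^2/(2M^2)$. We ask whether estimating the whole regression function has to cost more, and whether any geometry is needed. The following is known.

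1. The *ordinary nearest neighbor rule* does need geometry. It can be inconsistent in a Hilbert space [Cérou and Guyader (2006)]. In a complete separable space it is universally consistent exactly when the Nagata dimension is sigma-finite [Collins, Kumari and Pestov (2020), Pestov (2025)]. In that case it is strongly consistent if there are no distance ties [Kumari and Pestov (2024)], but it may still fail for unbounded responses [Györfi, Pestov, Walk and Weiss (2026)].

2. Some *rules based on Voronoi partitions* are strongly consistent in every separable metric space [Hanneke, Kontorovich, Sabato and Weiss (2021), Györfi and Weiss (2021)]. Distribution-free exponential bounds for partitioning estimates go back to Devroye and Györfi (1983).

3. *Exact exponents* are known for the $L_1$ error in density estimation [Louani (2000), Beirlant, Devroye, Györfi and Vajda (2001)]. As far as we know, the best exponent attainable by a universally consistent regression estimate has not been determined, even on the line.

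In this paper we make the symmetry exact. The geometry then disappears, and (2) holds in every separable metric space with Hoeffding's exponent (Section 2). For nonatomic $\mu$ and noise of full range, the estimate has the best possible exponent at each individual distribution. Moreover, equal influence of the observations is asymptotically necessary for Hoeffding's exponent (Section 3). Section 4 gives an inequality valid for all $n$ and treats integrable responses by truncation.

The estimate is defined in three steps, for $1\le k=k_n<n$.

1. *Lengths.* We break ties as in Devroye et al. (1994). Let $Z,Z_1,\dots,Z_n$ be i.i.d. uniform on $[0,1]$ and independent of the other variables. Put $U_i=(X_i,Z_i)$, and let $\nu$ be its law. The length of a pair $u=(x,z)$, $u'=(x',z')$ is
$$\tau(u,u')=\big(\rho(x,x'),|z-z'|\big).$$
Lengths are compared lexicographically. Any remaining ties have probability zero and are broken by indices.

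2. *Reaches.* Examine the pairs $\{i,j\}$, $i\ne j$, in increasing order of $\tau(U_i,U_j)$. Join $i$ and $j$ if both have fewer than $k$ edges so far. The *reach* $R_j$ is the length of the $k$th edge at $j$, or $\infty$ if there is none.

3. *Averaging.* Say that $j$ *accepts* $u$ if $\tau(u,U_j)\le R_j$. Let $N(u)$ consist of the $k$ indices nearest to $u$ among those that accept it, or all of them if there are fewer. The *balanced $k$-nearest neighbor estimate* and its error are
$$m_n(u)=\frac1k\sum_{j\in N(u)}Y_j,\qquad J_n=\int|m_n(u)-m(x)|\,\nu(du).$$

Infinite reaches would give the ordinary estimate.

The graph in step 2 is not new. It is a stable matching in the sense of Gale and Shapley (1962), studied for Poisson points by Deijfen, Häggström and Holroyd (2012). Overused observations are known as hubs [Radovanović, Nanopoulos and Ivanović (2010)], and regular graphs have been used in practice to equalize degrees [Huang and Jebara (2007), Jebara, Wang and Chang (2009)]. Guyader and Hengartner (2013) analyze the related mutual nearest neighbor estimate in $\mathbb R^d$.

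The main difficulty is that $n$ reaches are fitted to $n$ points. One observation can change many of them, so the bounded difference proof of (2) is not available. We show instead that the estimate can be approximately described with $o(n)$ bits, whatever the reaches and the metric.

## 2. The equivalence theorem

This section is devoted to the following result and a sharper form of it.

**THEOREM 1.** *Let $\mathcal X$ be a separable metric space with at least two points. For the balanced estimate, the following are equivalent.*

(a) *Whenever $|Y|\le M<\infty$ and $\varepsilon>0$, we have, for all large $n$,*
$$\mathbf P\{J_n>\varepsilon\}\le\exp\big[-n\varepsilon^2/(2M^2)\big].$$

(b) *$J_n\to0$ almost surely whenever $Y$ is bounded.*

(c) *$J_n\to0$ in probability whenever $Y$ is bounded.*

(d) *Condition (1) holds.*

Write $\|f\|=\int|f|\,d\nu$ and $\|f\|_n=\int|f|\,d\nu_n$, where $\nu_n$ is the empirical measure of $U_1,\dots,U_n$. For $|Y|\le M$, define

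$$\Lambda_x(\theta)=\log\mathbf E(e^{\theta Y}\mid X=x),\qquad K(x,y)=\sup_{\theta\in\mathbb R}\{\theta y-\Lambda_x(\theta)\}.$$

For measurable $f:\mathcal X\times[0,1]\to[-M,M]$, put

$$H(f)=-\log\int e^{-K(x,f(u))}\,\nu(du),\qquad I(\varepsilon)=\inf\{H(f):\|f-m\|\ge\varepsilon\}.$$

The largest possible value of $\|f-m\|$ is $\varepsilon^*=M+\mathbf E|m(X)|$.

**THEOREM 2.** *Assume (1) and $|Y|\le M$. In every separable metric space, for $0<\varepsilon<\varepsilon^*$,*

$$\limsup_{n\to\infty}\frac1n\log\mathbf P\{J_n>\varepsilon\}\le-I(\varepsilon)<-\frac{\varepsilon^2}{2M^2}.$$

**REMARK 1** (The exponent). The quantity $K(x,y)$ is the cost per observation of making the responses near $x$ average to $y$. A misleading sample can reduce this cost by putting fewer points there. The functional $H$ accounts for both effects.

**REMARK 2** (The constant). Let $Y=\pm M$ be a fair coin independent of $X$. Taking $f\equiv\varepsilon$ gives $I(\varepsilon)\le\varepsilon^2/(2M^2)+O(\varepsilon^4)$. By Theorem 3 below, the constant 2 in (a) cannot be lowered for any universally consistent estimate, even on the line.

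**REMARK 3** (Sample size). The point from which (a) holds depends on $\varepsilon$, the sequence $k_n$ and the distribution. Theorem 5 gives a bound for all $n$.

In the proofs we take $M=1$, and $C$ denotes an absolute constant that may change from line to line. A sequence of events is *negligible* if $n^{-1}$ times the logarithm of its probability tends to $-\infty$.

Put $W_{ij}=1/k$ if $i$ and $j$ are joined, and $W_{ij}=0$ otherwise. Let $\widehat Y_i=\sum_jW_{ij}Y_j$. Three facts hold almost surely.

**(G1)** The matrix $W$ is symmetric, with row sums at most 1. All but at most $k$ rows have sum 1, because the vertices of degree less than $k$ are pairwise joined.

**(G2)** A set of diameter at most $r$ contains at most $k$ data points having an edge of $\rho$-length greater than $r$. Indeed, two such vertices both have fewer than $k$ edges when their pair is examined. They therefore form a clique, and each has a further edge.

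**(G3)** Distinct $i,j$ are joined if and only if $\tau(U_i,U_j)\le\min(R_i,R_j)$. Thus $N(U_i)$ consists of $i$ and its graph neighbors, with the $k$th one omitted if it exists. In particular, $|m_n(U_i)-\widehat Y_i|\le2/k$.

We first show that a bounded measurable function varies little along the edges. For $r>0$ and $0<t\le1$, let

$$\omega(r,t)=\inf\big\{Nt+\mu\big(\mathcal X\setminus(C_1\cup\dots\cup C_N)\big)\big\},$$

where the infimum is over $N\ge0$ and Borel sets $C_1,\dots,C_N$ of diameter at most $r$. Then $t\le\omega\le1$. For measurable $\varphi:\mathcal X\to[-1,1]$, let

$$\alpha_\varphi(t)=\inf\Big\{\int|\varphi-\psi|\,d\mu+\int_0^1\omega(v/\ell,t)\,dv\Big\},\tag{3}$$

where the infimum is over $\ell>0$ and $\ell$-Lipschitz functions $\psi:\mathcal X\to[-1,1]$. Finally, put

$$\Delta_n(\varphi)=\frac1n\sum_{i,j}W_{ij}|\varphi(X_i)-\varphi(X_j)|.$$

**LEMMA 1.** *We have $\alpha_\varphi(t)\to0$ as $t\to0$. For each $n$ there is a nonrandom function $\xi:\mathcal X\to[0,10]$ such that*

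$$\int\xi\,d\mu\le C\alpha_\varphi(k/n),\qquad\Delta_n(\varphi)\le\frac1n\sum_i\xi(X_i)\quad\text{a.s.}$$

*Under (1), the events $\{\Delta_n(\varphi)>\eta\}$ are negligible for every $\eta>0$.*

**PROOF.** By separability, $\omega(r,t)\to0$ as $t\to0$. Bounded Lipschitz functions are dense in $L_1(\mu)$, so the first claim follows by dominated convergence.

Let $t=k/n$, and choose $\psi,\ell$ within a factor 2 of the infimum in (3). For each $l\ge0$, choose $N_l$ sets within a factor 2 of the infimum defining $\omega(2^{-l}/\ell,t)$, and let $O_l$ be the part they leave uncovered. We have

$$|\psi(x)-\psi(x')|\le\sum_{l\ge0}2^{1-l}\mathbf 1\{\rho(x,x')>2^{-l}/\ell\}.$$

By (G1) and (G2), $\Delta_n(\varphi)\le c+n^{-1}\sum_i\xi_0(X_i)$, where

$$c=\sum_l2^{1-l}N_lt,\qquad\xi_0=2|\varphi-\psi|+\sum_l2^{1-l}\mathbf 1_{O_l}\le8.$$

Monotonicity of $\omega$ in $r$ gives $c+\int\xi_0\,d\mu\le C\alpha_\varphi(t)$. Since $\Delta_n\le2$, we may take $\xi=\min(c,2)+\xi_0$.

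Under (1), $\mathbf Ee^{\theta\xi(X)}\to1$ for every $\theta>0$. Hence $\mathbf P\{\Delta_n>\eta\}\le e^{-n\theta\eta+o(n)}$ for every $\theta>0$. $\square$

The next two lemmas approximate $m_n$ by a member of a short list. The approach combines random thinning of a vote, as in Schapire, Freund, Bartlett and Lee (1998), with the sample compression argument of Littlestone and Warmuth (1986).

Fix an integer $1\le h\le k$. Let $S$ contain each index with probability $p=h/k$, independently of the other indices and of the data. Let $m_S(u)$ be $1/h$ times the sum of the responses at the $h$ nearest indices in $S$ that accept $u$, or at all such indices if there are fewer. The reaches are still those of the full sample.

**LEMMA 2.** *Conditionally on the data, for every $u$ and $0<\lambda\le2$,*

$$\mathbf E|m_S(u)-m_n(u)|\le\frac2{\sqrt h},\qquad\mathbf P\{|m_S(u)-m_n(u)|>\lambda\}\le4e^{-h\lambda^2/11}.$$

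**PROOF.** List the responses of the indices accepting $u$, in order of distance, as $y_1,y_2,\dots$. Continue the list with zeros. Let $\zeta_1,\zeta_2,\dots$ be the corresponding indicators of membership in $S$, continued with independent Bernoulli($p$) variables.

The first $h$ selected entries and the selected entries among the first $k$ form nested sets. Therefore

$$h|m_S(u)-m_n(u)|\le\Big|\sum_{i\le k}(\zeta_i-p)y_i\Big|+\Big|\sum_{i\le k}(\zeta_i-p)\Big|.$$

Each sum has variance at most $h$ and terms bounded by 1. Apply the Cauchy–Schwarz and Bernstein inequalities. $\square$

Specifying a reach by its rank among the sample distances would cost $\log n$ bits, which is too much when $k$ grows slowly. We specify it instead by the mass that the observation serves. The decoding resembles the growth process of Hoffman, Holroyd and Peres (2006).

**LEMMA 3** (Coding the reaches). *Let $k\ge2$. Fix $S$ and the observations $(U_j,Y_j)$, $j\in S$. There is a list of at most $k^{6|S|}$ pairs $(g,B)$, with $|g|\le1$ and $\nu(B)\le1/k$, having the following property. For every choice of reaches, some pair in the list satisfies $m_S=g$ outside $B$.*

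**PROOF.** Assume $N=|S|\ge1$, and put $\eta=1/(3kN)$. Under $\nu$, none of the lengths $\tau(\cdot,U_j)$ has an atom. We can thus cut the ordered set of lengths, including $\infty$, into finitely many consecutive intervals $T_1,\dots,T_b$ such that

$$\nu\{u:\tau(u,U_j)\in T_v\}\le\eta\qquad\text{for all }j\in S\text{ and all }v.$$

(Large atoms of the first coordinate are subdivided using the second.)

For $r\in\{1,\dots,b\}^S$, call $j$ *open* to $u$ if $\tau(u,U_j)\in T_1\cup\dots\cup T_{r_j}$. Let $N_r(u)$ consist of the $h$ nearest indices open to $u$, or all of them if there are fewer. Define the loads

$$c_j(v)=\nu\{u:j\in N_r(u),\ \tau(u,U_j)\in T_1\cup\dots\cup T_v\},\qquad c_j(0)=0.$$

Each $c_j$ is nondecreasing with increments at most $\eta$, and $\sum_jc_j(b)\le h$. Also, $c_j(v)$ depends on $r$ only through the numbers $\min(r_l,v)$, $l\in S$.

*Decoding.* Given nonnegative integers $a=(a_j)_{j\in S}$, construct $r$ in stages $v=1,\dots,b$. At stage $v$, every index not yet stopped will have $r_j\ge v$, so all the loads $c_j(v)$ are determined. Stop such an index $j$, setting $r_j=v$, if $c_j(v)\ge(a_j+1)\eta$ or $v=b$. At the end, $c_j(b)\le(a_j+2)\eta$.

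Put $g_a(u)=h^{-1}\sum_{j\in N_r(u)}Y_j$. Let $B_a$ be the set of $u$ for which some $j\in N_r(u)$ has $\tau(u,U_j)\in T_v$ with $c_j(v)\ge a_j\eta$. For a given $j$, the first $v\ge1$ with $c_j(v)\ge a_j\eta$, if there is one, satisfies $c_j(v-1)\ge(a_j-1)\eta$. Hence $j$ contributes mass at most $3\eta$ to $B_a$, and $\nu(B_a)\le1/k$.

*Encoding.* Suppose $R_j\in T_{v_j}$. Run the same recursion, keeping $j$ running up to stage $v_j$. At that stage set $a_j=\lfloor c_j(v_j)/\eta\rfloor$, and apply the stopping rule from then on. Since $c_j(v)<(a_j+1)\eta$ for $v\le v_j$, decoding this $a$ reproduces the same $r$.

We have $r_j\ge v_j$, so every index in $S$ that accepts $u$ is open to $u$. Conversely, let $u\notin B_a$ and $j\in N_r(u)$, with $\tau(u,U_j)\in T_v$. Then $c_j(v)<a_j\eta\le c_j(v_j)$. Hence $v<v_j$, and $j$ accepts $u$. It follows that $N_r(u)$ is exactly the set used by $m_S(u)$, so $m_S=g_a$ outside $B_a$.

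*Counting.* The encoding gives $\sum_ja_j\le h/\eta\le3k^2N$. The number of such vectors is at most

$$\binom{N+3k^2N}{N}\le(4ek^2)^N\le k^{6N}.\qquad\square$$

For a finite set $F\subset\mathbb R$ containing 0, define $K_F$ and $H_F$ as above, with $\theta$ restricted to $F$.

**LEMMA 4.** *Under (1), for every such $F$ and every real $c$,*

$$\limsup_{n\to\infty}\frac1n\log\mathbf P\{H_F(m_n)\ge c\}\le-c.$$

**PROOF.** Choose $b>0$ with $F\subset[-b,b]$. Then $0\le K_F\le2b$, and $K_F$ is $b$-Lipschitz in $y$. Consequently,

$$|H_F(f)-H_F(g)|\le be^{2b}\|f-g\|.\tag{4}$$

Take $h=\lceil\sqrt k\,\rceil$. Call $S$ *good* if

$$|S|\le6pn,\qquad\|m_S-m_n\|\le12/\sqrt h,\qquad\|m_S-m_n\|_n\le12/\sqrt h.$$

By Lemma 2 and Markov's inequality, $S$ is good with conditional probability at least $1/2$, whatever the data. It is therefore enough to bound the probability that $H_F(m_n)\ge c$ and $S$ is good.

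Condition on $S$, with $|S|\le6pn$, and on the observations in $S$. The other observations remain i.i.d. The list in Lemma 3 is now fixed, and it has $e^{o(n)}$ members because $p\log k\to0$.

For a member $(g,B)$, let $\theta(u)$ be the smallest element of $F$ attaining $K_F(x,g(u))$. Write $\theta_i=\theta(U_i)$, and set

$$V_g=\sum_{j\notin S}\sum_iW_{ij}\big[\theta_iY_j-\Lambda_{X_j}(\theta_i)\big]+\sum_{i\notin S}\big[H_F(g)-K_F(X_i,g(U_i))\big].$$

The function $\Lambda_x$ is convex and vanishes at 0. The column sums of $W$ are at most 1, so

$$\Lambda_{X_j}\Big(\sum_iW_{ij}\theta_i\Big)\le\sum_iW_{ij}\Lambda_{X_j}(\theta_i).$$

Thus, given also all the $U_i$, the exponential of the first sum in $V_g$ has mean at most 1. The second sum depends only on the $U_i$, and its exponential has mean 1 by the definition of $H_F$. Hence $\mathbf Ee^{V_g}\le1$. For every $c'$,

$$\mathbf P\{V_g\ge nc'\text{ for some }g\text{ in the list}\}\le e^{-nc'+o(n)},\tag{5}$$

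uniformly in the conditioning.

Fix $\eta>0$. The probability that some $B$ in the list contains more than $\eta n$ of the $U_i$, $i\notin S$, is at most $e^{o(n)}2^nk^{-\eta n}$. This is negligible. Outside that event, if $S$ is good, the pair supplied by Lemma 3 satisfies

$$\|g-m_n\|=o(1),\qquad\frac1n\sum_i|g(U_i)-\widehat Y_i|\le2\eta+o(1),\tag{6}$$

where we used (G3).

Restoring the omitted indices in the two sums changes $V_g$ by at most $4b|S|=o(n)$. The result is

$$nH_F(g)+\sum_i\theta_i\big(\widehat Y_i-g(U_i)\big)+\sum_i\Big[\Lambda_{X_i}(\theta_i)-\sum_jW_{ij}\Lambda_{X_j}(\theta_i)\Big].$$

By (G1), the last sum is at most

$$bk+bn\sum_{\theta\in F}\Delta_n\big(\Lambda_{\cdot}(\theta)/b\big)$$

in absolute value. By Lemma 1 this is at most $\eta n+o(n)$ outside a negligible event.

Now suppose that $H_F(m_n)\ge c$, that $S$ is good, and that neither negligible event occurs. Then (4) and (6) give $V_g\ge n\big(c-(2b+1)\eta-o(1)\big)$. Apply (5) and let $\eta\to0$. $\square$

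**LEMMA 5.** *On $(0,\varepsilon^*)$, the function $I$ is finite and continuous, and $I(\varepsilon)>\varepsilon^2/2$.*

**PROOF.** Two functions $f_1,f_2$ can be mixed by using $f_1(x,z/a)$ for $z<a$ and $f_2(x,(z-a)/(1-a))$ otherwise. This shows that $e^{-I}$ is concave on $[0,\varepsilon^*]$. It is nonnegative and equals 1 at 0, so it is positive and continuous in the interior.

Let $D(q,p)$ be the relative entropy of Bernoulli($q$) with respect to Bernoulli($p$). Bounding $e^{\theta y}$ by its chord over $[-1,1]$ gives

$$K(x,y)\ge D\Big(\frac{1+y}2,\frac{1+m(x)}2\Big).$$

For $q-p=\delta>0$,

$$D(q,p)=\int_0^\delta\frac{s\,ds}{(q-s)(1-q+s)}.$$

The integrand exceeds $4s$ almost everywhere. For $s\ge1/2$ it is also at least $1/(1-s)$, because $q-s\le1-s\le1/2$. The case $q<p$ is symmetric. Hence $e^{-D(q,p)}\le G(|q-p|)$, with strict inequality if $0<|q-p|<1$, where

$$G(\delta)=\begin{cases}e^{-2\delta^2},&0\le\delta\le1/2,\\2e^{-1/2}(1-\delta),&1/2\le\delta\le1.\end{cases}$$

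The linear piece is the tangent to $e^{-2\delta^2}$ at its inflection point. Thus $G$ is concave and decreasing, and $1-\delta<G(\delta)\le e^{-2\delta^2}$ on $(0,1)$.

Put $\delta=\varepsilon/2$. Then $e^{-I(\varepsilon)}$ is at most the supremum of $\mathbf Ee^{-D(q,p)}$ over laws of $(q,p)$ on $[0,1]^2$ with $\mathbf E|q-p|\ge\delta$. By compactness and upper semicontinuity, this supremum is attained. If a maximizing law charges $\{0<|q-p|<1\}$, its value is less than $\mathbf EG(|q-p|)\le G(\delta)$. Otherwise its value is at most $1-\delta<G(\delta)$. $\square$

**PROOF OF THEOREM 2.** Fix $0<\eta<\varepsilon$ and $b>0$. Let $F$ be a finite $\eta$-net of $[-b,b]$ containing 0. For $|y|\le1$, let $y'$ be the point of $[\Lambda_x'(-b),\Lambda_x'(b)]$ nearest to $y$. The function $\theta y-\Lambda_x(\theta)$ is concave and 2-Lipschitz in $\theta$, so

$$K_F(x,y)+2\eta\ge\max_{|\theta|\le b}\{\theta y-\Lambda_x(\theta)\}=K(x,y')+b|y-y'|.$$

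Apply this with $y=m_n(u)$. Define $f(u)=y'$ if $|y-y'|\le\eta$, and $f(u)=y$ otherwise. If $J_n>\varepsilon$, then $\|f-m\|\ge\varepsilon-\eta$, and

$$e^{-H_F(m_n)}\le e^{2\eta}\big(e^{-H(f)}+e^{-b\eta}\big)\le e^{2\eta}\big(e^{-I(\varepsilon-\eta)}+e^{-b\eta}\big).$$

Use Lemma 4. Then let $b\to\infty$ and $\eta\to0$, and apply Lemma 5. $\square$

**PROOF OF THEOREM 1.** Since $J_n\le\varepsilon^*$, Theorem 2 shows that (d) implies (a). The Borel–Cantelli lemma then gives (b), and hence (c).

Assume (c), so that $\mathbf EJ_n\to0$ for bounded $Y$. Let $Y$ be uniform on $\{0,1\}$ and independent of $X$. All the responses in $N(u)$ vanish with probability at least $2^{-k}$. Hence $\mathbf EJ_n\ge2^{-k-1}$, which forces $k\to\infty$.

Suppose that $k/n\ge c>0$ along a subsequence. Let $\mu$ be supported by two points, with mass $c/2$ at $a$, and let $Y=\mathbf 1\{X=a\}$. Along the subsequence, with probability tending to 1, we have $m_n(a,z)\le3/4$ for all $z$. Then $J_n\ge c/8$, a contradiction. $\square$

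## 3. Optimality

We now compare $m_n$ with arbitrary estimates $\widetilde m_n$, which may also use the auxiliary variables. Write $\widetilde J_n=\|\widetilde m_n-m\|$. The lower bound follows the change of measure method of Bahadur (1960).

**THEOREM 3.** *Suppose that $\widetilde J_n\to0$ in probability for every distribution with $|Y|\le M$. Consider such a distribution for which $\mu$ has no atoms and, for almost all $x$, the conditional support of $Y$ contains $-M$ and $M$. Then, for $0<\varepsilon<\varepsilon^*$,*

$$\liminf_{n\to\infty}\frac1n\log\mathbf P\{\widetilde J_n>\varepsilon\}\ge-I(\varepsilon).$$

*In particular, under (1), the balanced estimate satisfies $n^{-1}\log\mathbf P\{J_n>\varepsilon\}\to-I(\varepsilon)$ at every such distribution.*

Some condition on the noise is needed, since $J_n=0$ when $Y=0$. For $Y=\pm1$, the condition says that $|m|<1$ almost everywhere.

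We use the following theorem of Dvoretzky, Wald and Wolfowitz (1951). Let $\mu$ be nonatomic, let $\pi_1,\dots,\pi_r$ be nonnegative measurable functions with sum 1, and fix finitely many integrable functions. Then there is a measurable partition $C_1,\dots,C_r$ with $\int_{C_l}\varphi\,d\mu=\int\pi_l\varphi\,d\mu$ for each $l$ and each of these functions $\varphi$.

**PROOF.** Fix $\eta>0$. By Lemma 5 there is an $f$ with

$$\|f-m\|>\varepsilon,\qquad H(f)<I(\varepsilon)+\eta.\tag{7}$$

We simplify $f$ in three steps, preserving (7).

First replace $f$ by $(1-a)f+am$ for a small $a>0$. This does not increase $H$, because $K(x,\cdot)$ is convex and vanishes at $m(x)$. Now $|f|<1$. By the support condition, $\Lambda_x'$ is an increasing homeomorphism of $\mathbb R$ onto $(-1,1)$. Thus $f(u)=\Lambda_x'(\theta(u))$ for a measurable function $\theta$.

Second, by dominated convergence, we may assume that $\theta$ takes finitely many values.

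Third, apply the theorem just quoted, with $\pi_l(x)$ the probability that $\theta(x,Z)$ takes its $l$th value. This makes $\theta$, and hence $f$, a function of $x$ alone, without changing either quantity in (7).

Let $P$ be the law of $(X,Y)$, and define $Q$ by

$$\frac{dQ}{dP}(x,y)=\exp\big[\theta(x)(y-f(x))+H(f)\big].\tag{8}$$

Since $K(x,f(x))=\theta(x)f(x)-\Lambda_x(\theta(x))$, this is a probability law. Its regression function is $f$, so its relative entropy with respect to $P$ is $H(f)$.

The density (8) is bounded away from 0 and $\infty$. Consistency under $Q$ therefore gives $\|\widetilde m_n-f\|\to0$ in $Q$-probability. Hence the event $\{\|\widetilde m_n-m\|>\varepsilon\}$ has $Q$-probability tending to 1. By the law of large numbers, so does its intersection with the event that the likelihood ratio of the sample is at most $e^{n(H(f)+\eta)}$. Its $P$-probability is thus at least $\frac12e^{-n(I(\varepsilon)+2\eta)}$ for large $n$.

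The last assertion follows from Theorems 1 and 2. $\square$

The same argument gives the optimal exponent in discrimination. Let $Y=\pm1$, let $L^*$ be the Bayes error, and let $L_n$ be the conditional error probability of the rule that decides by the sign of $m_n$. For $0<\varepsilon<\mathbf E|m(X)|$, put

$$\Psi(\varepsilon)=\sup\Big\{\int\sqrt{1-m^2\mathbf 1_A}\,d\nu:\ \int_A|m|\,d\nu>\varepsilon\Big\}.$$

By Jensen's inequality, $\Psi(\varepsilon)\le\sqrt{1-\varepsilon^2}$.

**COROLLARY 1.** *Under (1), $\limsup_n\mathbf P\{L_n-L^*>\varepsilon\}^{1/n}\le\Psi(\varepsilon)$. If $\mu$ has no atoms and $|m|<1$ almost everywhere, the limit exists and equals $\Psi(\varepsilon)$, and no universally consistent rule has a smaller lower limit.*

**PROOF.** Let $A$ be the set on which the rule disagrees with the sign of $m$, so that $L_n-L^*=\int_A|m|\,d\nu$. The function $K_F(x,\cdot)$ is convex, nonnegative and zero at $m(x)$. On $A$, the point 0 lies between $m$ and $m_n$, and hence $K_F(x,m_n)\ge K_F(x,0)$. Also $e^{-K(x,0)}=\sqrt{1-m(x)^2}$. Thus $L_n-L^*>\varepsilon$ implies

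$$e^{-H_F(m_n)}\le\Psi(\varepsilon)+\int\big(e^{-K_F(x,0)}-e^{-K(x,0)}\big)\,\mu(dx).$$

The integral tends to 0 as $F$ increases to the rationals. Lemma 4 gives the upper bound.

For the lower bound, take any $A$ with $\int_A|m|\,d\nu>\varepsilon$. As in the preceding proof, we may assume that $A$ depends only on $x$. Shrinking $A$ slightly, we may also assume that $|m|$ is bounded away from 0 and 1 on $A$. This does not decrease the integral in the definition of $\Psi$.

For $0<a<1$, use (8) with $f=-am$ on $A$ and $f=m$ elsewhere. The corresponding $\theta$ is bounded. Under $Q$, a consistent rule disagrees with the sign of $m$ on all of $A$ except a part whose measure tends to 0 in probability. The change of measure argument gives the lower bound $e^{-H(f)}$. As $a\to0$, this tends to $\int\sqrt{1-m^2\mathbf 1_A}\,d\mu$. $\square$

Our next result shows that some form of balancing cannot be avoided.

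**THEOREM 4.** *Let $\widetilde m_n(u)=\sum_jV_{nj}(u)Y_j$, where the weights are nonnegative, sum to 1, and depend only on $u,U_1,\dots,U_n$. Put $w_j=\int V_{nj}\,d\nu$. Let $Y=\pm1$ be a fair coin independent of $X$. If, for every $\varepsilon>0$, we have $\mathbf P\{\widetilde J_n>\varepsilon\}\le e^{-n\varepsilon^2/2}$ for all large $n$, then*

$$\sum_{j=1}^n|w_j-1/n|\to0\quad\text{in probability}.$$

**PROOF.** Otherwise, for some $0<c<1/2$ and infinitely many $n$, the sum is at least $2c$ with probability at least $c$. Condition on $U_1,\dots,U_n$ in this event. Let $\sigma_j$ be the sign of $w_j-1/n$, and let $\bar\sigma$ be the average of these signs. For small $\beta>0$, let $Q$ make the responses independent with means

$$\beta_j=\beta\big(1+c(\sigma_j-\bar\sigma)\big).$$

Under $Q$, the variable $\sum_jw_jY_j$ is at most 1 and has mean at least $\beta(1+2c^2)$. It therefore exceeds $\varepsilon=\beta(1+c^2)$ with $Q$-probability at least $\beta c^2$.

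The log likelihood ratio has $Q$-variance $O(n)$ and $Q$-mean

$$\sum_j\big(\beta_j^2/2+O(\beta^4)\big)\le n\big(\beta^2(1+c^2)/2+O(\beta^4)\big).$$

For small $\beta$, this is at most $n\kappa$ with $\kappa<\varepsilon^2/2$. Since $\widetilde J_n\ge\sum_jw_jY_j$, Chebyshev's inequality and a change of measure give $\mathbf P\{\widetilde J_n>\varepsilon\}\ge e^{-n\kappa-o(n)}$ along the subsequence. This is a contradiction. $\square$

**REMARK 4** (The ordinary estimate). Theorem 1(a) fails for the ordinary estimate even on the line. Take the middle-thirds Cantor distribution and $k=\lceil\sqrt n\,\rceil$, along a subsequence on which $k/n\sim\frac32\,2^{-l}$ for integers $l=l_n$. A ball of mass $\frac32\,2^{-l}$ centered in the Cantor set consists of the center's interval of level $l$ and the nearer half of its sibling. The halves facing their siblings have total mass $1/2$, but their total weight tends to $2/3$. So the conclusion of Theorem 4 fails.

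## 4. Strong universal consistency

We first give an inequality that holds for every sample size. Recall the definition (3).

**THEOREM 5.** *There is an absolute constant $C$ such that, in every separable metric space, for $|Y|\le1$, $2\le k<n$ and $s>0$,*

$$\mathbf P\Big\{J_n>C\Big(\alpha_m(k/n)+\sqrt{\frac{\log k}k}+\sqrt{\frac sn}\Big)\Big\}\le4e^{-s}.$$

**REMARK 5** (Rates). Suppose that $m$ is $\ell$-Lipschitz and that, for all $r\le A$, the space can be covered by at most $(A/r)^d$ sets of diameter at most $r$, where $d>1$. Then

$$\alpha_m(t)\le t+\frac d{d-1}A\ell\,t^{1/d}.$$

A suitable $k$ gives $\mathbf EJ_n=O\big((\log n/n)^{1/(d+2)}\big)$. Up to the logarithm, this is the minimax rate on $[0,1]^d$ [Stone (1982)].

Let $T_ay=\max(-a,\min(y,a))$.

**THEOREM 6.** *Assume (1), and let $M_n\to\infty$ with $M_n^2\log k/k\to0$; for example, $M_n=k^{1/3}$. Let $\overline m_n$ be the balanced estimate computed from the responses $T_{M_n}Y_j$. In every separable metric space, $\|\overline m_n-m\|\to0$ almost surely whenever $\mathbf E|Y|<\infty$.*

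**REMARK 6** (Truncation). The condition $k/\log n\to\infty$ is not needed here. On the other hand, the Euclidean theorem of Devroye et al. (1994) involves no truncation. We do not know whether it can be omitted from Theorem 6.

Both theorems rest on a comparison of the true and empirical errors.

**LEMMA 6.** *Let $|Y|\le1$, $2\le k<n$ and $s>0$, and fix a measurable $f$ with $|f|\le1$. With probability at least $1-2e^{-s}$,*

$$\|m_n-f\|\le C\Big(\|m_n-f\|_n+\sqrt{\frac{\log k}k}+\frac sn\Big).$$

**PROOF.** Put $\lambda_l=2^l\sqrt{\log k/k}$ and $\beta_l=2^{-3l/2}$. We claim that, for each $l\ge1$ with $\lambda_l\le1$,

$$\nu\{|m_n-f|>3\lambda_l\}\le2\nu_n\{|m_n-f|>\lambda_l\}+C\beta_l+\frac{2(s+l)}n\tag{9}$$

except with probability at most $2e^{-s-l}$.

Take $h=\lceil2^{l/2}/\lambda_l^2\rceil$. Then $h\le k$ and $1/k\le p\le2\beta_l/\log k$. Let $E=\{|m_S-m_n|>\lambda_l\}$. By Lemma 2 and Markov's inequality, given the data, with probability at least $1/2$,

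$$|S|\le6pn,\qquad\nu(E)\le C\beta_l,\qquad\nu_n(E)\le C\beta_l.\tag{10}$$

Now condition instead on $S$ and its observations. For each pair in Lemma 3, let $A=\{|g-f|>2\lambda_l\}\setminus B$. Then

$$\mathbf E\exp\Big(-\sum_{i\notin S}\mathbf 1_A(U_i)\Big)\le e^{-(n-|S|)\nu(A)/2}.$$

By the union bound, except with probability $e^{-s-l}$, all these sets satisfy

$$\tfrac12(n-|S|)\nu(A)\le n\nu_n(A)+6|S|\log k+s+l.\tag{11}$$

For the pair with $m_S=g$ outside $B$,

$$\{|m_n-f|>3\lambda_l\}\subset A\cup B\cup E,\qquad A\subset\{|m_n-f|>\lambda_l\}\cup E.$$

Hence (10) and (11) imply (9). The event that (9) fails depends only on the data, and on that event (11) fails with conditional probability at least $1/2$. This proves the claim.

With probability at least $1-2e^{-s}$, inequality (9) holds for all the relevant $l$. Since $|m_n-f|\le2$,

$$\|m_n-f\|\le6\lambda_0+6\sum_{l\ge1,\ \lambda_l\le1}\lambda_l\,\nu\{|m_n-f|>3\lambda_l\}.$$

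The three terms of (9) contribute at most $C\|m_n-f\|_n$, $C\lambda_0$ and $C(s+\log k)/n$, respectively. Finally, $\log k/n\le\lambda_0$. $\square$

**PROOF OF THEOREM 5.** We may assume $s\le n$, since $J_n\le2$. By (G1) and (G3),

$$\|m_n-m\|_n\le\frac2k+\frac kn+\Delta_n(m)+\frac1n\sum_i\Big|\sum_jW_{ij}\big(Y_j-m(X_j)\big)\Big|.$$

Given the $U_i$, the last term has mean at most $1/\sqrt k$. By (G1), changing one response changes it by at most $2/n$. McDiarmid's (1989) inequality shows that it exceeds $1/\sqrt k+\sqrt{2s/n}$ with probability at most $e^{-s}$.

By Lemma 1 and Hoeffding's inequality, $\Delta_n(m)\le C\big(\alpha_m(k/n)+\sqrt{s/n}\big)$ except with probability $e^{-s}$. Also $k/n\le\alpha_m(k/n)$. Apply Lemma 6 with $f=m$. $\square$

**PROOF OF THEOREM 6.** Fix $a>0$, and put $\delta_a=\mathbf E\big(|Y|\mathbf 1\{|Y|>a\}\big)$. Let $m_n^a$ be the balanced estimate computed from the responses $T_aY_j$. Theorem 2 and the Borel–Cantelli lemma, applied to these responses, give

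$$\limsup_n\|m_n^a-m\|\le\delta_a\quad\text{a.s.}$$

Once $M_n\ge a$, we have $|\overline m_n-m_n^a|\le m_n'$, where $m_n'$ is computed from

$$Y_j'=|T_{M_n}Y_j-T_aY_j|\le\min\big(M_n,\ |Y_j|\mathbf 1\{|Y_j|>a\}\big).$$

By (G3), each index belongs to at most $k+1$ of the sets $N(U_i)$. Hence $\|m_n'\|_n\le2n^{-1}\sum_jY_j'$.

Apply Lemma 6 to the responses $Y_j'/M_n$, with $f=0$ and $s=2\log n$. Almost surely, for all large $n$,

$$\|m_n'\|\le C\Big(\frac1n\sum_j|Y_j|\mathbf 1\{|Y_j|>a\}+M_n\sqrt{\frac{\log k}k}+\frac{M_n\log n}n\Big).$$

The last two terms tend to 0 by the condition on $M_n$, which also gives $M_n\le\sqrt n$ for large $n$. The strong law of large numbers now yields

$$\limsup_n\|\overline m_n-m\|\le(C+1)\delta_a\quad\text{a.s.}$$

Let $a\to\infty$ through the integers. $\square$
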